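# HOMOGENEOUS CONES OF RANK THREE CAN REQUIRE SEMIDEFINITE LIFTS OF ORDER $d^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every homogeneous cone of dimension $d$ is a section of the positive definite cone of order $d$. This representation allows central paths of homogeneous cone programs to be treated as weighted central paths of semidefinite programs. We ask how far its order can be lowered when auxiliary variables are allowed. Counting dimensions leaves room for order $O(\sqrt d)$, which second-order cones achieve. We construct homogeneous cones of rank three whose smallest semidefinite lifts have order between $(1-o(1))d^{3/4}$ and $(2+o(1))d^{3/4}$. Their optimal barrier parameter is $3$, but every symmetric cone over which they lift has rank $\Omega(d^{3/4})$. Conversely, every homogeneous cone of rank $r$ has a semidefinite lift of order $O(r^2(d^{3/4}+\sqrt{hd}))$. Here $h$ is the largest number such that two composable lower triangular blocks of its $T$-algebra both have dimension at least $h$. For each fixed rank $r\ge3$, the worst-case order among cones with $h\le\sqrt d$ is therefore $\Theta(d^{3/4})$. Without this restriction on $h$, we bound the worst-case exponent in terms of the exponent of Hurwitz's sum-of-squares problem over the reals.

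**Key words.** homogeneous cone programming, semidefinite programming, extension complexity, $T$-algebra, barrier parameter

**AMS subject classifications.** 90C22, 90C25, 90C51, 52A20

## 1. Introduction

This paper proves lower and upper bounds on the order of the matrices needed to express homogeneous cone programming (HCP) as semidefinite programming (SDP). An HCP problem has the form

$$
\inf\{\langle \mathbf c,\mathbf x\rangle:\ \mathcal A(\mathbf x)=\mathbf b,\ \mathbf x\in \mathrm{cl}(K)\},
$$

where $\mathcal A$ is linear and $K$ is a homogeneous cone of dimension $d$ and rank $r$. Suppose that $\mathrm{cl}(K)=\pi(\mathbb S^n_+\cap L)$ for an affine subspace $L$ and an affine map $\pi$. Then every such problem can be rewritten as the SDP problem

$$
\inf\{\langle \mathbf c,\pi(X)\rangle:\ \mathcal A(\pi(X))=\mathbf b,\ X\in L,\ X\succeq0\}.
$$

We call this description of $\mathrm{cl}(K)$ a *semidefinite lift of order $n$*, and write $\mathrm{xc}(K)$ for the least possible order.

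Chua [3] proved that $\mathrm{xc}(K)\le d$, without using auxiliary variables; semidefinite representability was also obtained by Faybusovich [8]. In [4], Chua showed that the optimal barrier of $K$, whose parameter is $r$, is the restriction of a weighted barrier for this representation. He used this to transfer his convergence theorem for weighted centers to HCP. The unweighted barrier of the same representation has parameter $d$. The third concluding remark of [4] observes that the resulting loss in complexity will generally persist unless the analysis uses the structure of the cone. One might hope to remove the loss by choosing a much smaller lift.

Second-order cones show that auxiliary variables can help. Without them, the order must be linear in $d$, as Kummer [14] proved. With them, the least order is $\Theta(\sqrt d)$; Li and Shu [15] give optimal bounds for the Euclidean ball in both models. This matches, up to a constant, the bound that follows from $n(n+1)/2\ge d$. The obstructions of Fawzi [6], Averkov [1], and Saunderson [16] concern the size of the factors in a product of cones, and depend on long chains of faces, which cones of bounded rank do not have. We know of no earlier lower bound on $\mathrm{xc}(K)$ that grows faster than $\sqrt d$ at fixed rank.

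We shall construct cones of rank three with

$$
(1-o(1))\,d^{3/4}\le \mathrm{xc}(K)\le(2+o(1))\,d^{3/4}.
$$

These bounds hold for almost every member of a simple family. With a smaller constant, the lower bound also holds for explicit members with algebraic data. It remains valid when any number of linear and second-order cone constraints may be added at no cost. It follows that any symmetric cone over which one of these cones lifts has barrier parameter $\Omega(d^{3/4})$, although the cone itself has a barrier with parameter $3$.

The proof ends with a count of parameters, as in the work on generic polytopes by Fiorini, Rothvoß, and Tiwary [9] and by Gouveia, Robinson, and Thomas [12]. A direct count gives only $\sqrt d$, since our family has about $d^2/4$ parameters and a lift of order $n$ may have on the order of $n^4$. The main step is to show that $O(\sqrt d\,n^2)$ numbers extracted from any lift already determine the cone. We obtain them by differentiating a semialgebraic factorization at a suitably chosen point. This device comes from the nonrepresentability proofs of Scheiderer [17] and Fawzi [7].

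We also prove that every homogeneous cone satisfies

$$
\mathrm{xc}(K)\le 10\,r^{3/2}d^{3/4}+4\,r^2\sqrt{hd},
\qquad h:=\max_{i\le j\le k}\min\{n_{kj},n_{ji}\},
$$

where the $n_{ij}$ are the dimensions of the blocks of its $T$-algebra. Thus $3/4$ is the exact worst-case exponent, at every fixed rank $r\ge3$, among cones with $h\le\sqrt d$. We do not determine the exponent without this restriction. We show that it is less than $1$ exactly when, for some $\varepsilon>0$ and all large $p$, a real composition formula for two sums of $p$ squares needs at least $p^{1+\varepsilon}$ squares.

Section 2 collects the facts about lifts and $T$-algebras that we need. Section 3 proves the lower bounds. Section 4 constructs the small lifts and compares them with the lower bounds.

**Notation and conventions.** We write $\mathbb S^n_+$ for the cone of real, symmetric, positive semidefinite matrices of order $n$. For matrices of equal size, $X\bullet Y=\mathrm{tr}\,X^TY$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ denotes the operator norm.

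A homogeneous cone $K$ and its dual $K^*$ are taken to be open, and $\mathrm{cl}$ denotes closure.

## 2. Lifts and $T$-algebras

A closed convex cone *lifts over* a closed convex cone $C$ if it equals $\pi(C\cap L)$ for an affine subspace $L$ and an affine map $\pi$. The lift is *semidefinite* if

$$
C=\mathbb S^{n_1}_+\times\dots\times\mathbb S^{n_\kappa}_+,
$$

which we regard as a cone of block-diagonal matrices. Its *order* is $\sum_\beta n_\beta$. Its *reduced order* is the sum of those $n_\beta$ that are at least $3$. A lower bound on the reduced order of all semidefinite lifts of $\mathrm{cl}(K)$ is also a lower bound on $\mathrm{xc}(K)$.

We use the following form of the factorization theorem of Gouveia, Parrilo, and Thomas [11].

**Lemma 1.** *Let $K$ be a homogeneous cone.*

1. *If $\mathrm{cl}(K)$ has a semidefinite lift over $C$, then there are semialgebraic maps $X:\mathrm{cl}(K)\to C$ and $S:\mathrm{cl}(K^*)\to C$ with $X(\mathbf x)\bullet S(\mathbf s)=\langle\mathbf x,\mathbf s\rangle$.*
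2. *Suppose that the families $(\mathbf x_\xi)$ and $(\mathbf s_\eta)$ generate $\mathrm{cl}(K)$ and $\mathrm{cl}(K^*)$ as convex cones. If there are $X_\xi,S_\eta\in\mathbb S^n_+$ with $X_\xi\bullet S_\eta=\langle\mathbf x_\xi,\mathbf s_\eta\rangle$ for all $\xi,\eta$, then $\mathrm{xc}(K)\le n$.*

*Proof.* For part 1, let $C'$ be the smallest face of $C$ containing $C\cap L$, and replace $L$ with $L\cap\mathrm{span}(C')$. Then $L$ meets the relative interior of $C'$, and $C'$ is self-dual in its span. For $\mathbf s\in\mathrm{cl}(K^*)$, the affine function $X\mapsto\langle\pi(X),\mathbf s\rangle$ has minimum $0$ on $C'\cap L$. Conic duality gives $S(\mathbf s)\in C'$ such that this function equals $X\bullet S(\mathbf s)$ on $L$. Take $X(\mathbf x)$ in $C'\cap L\cap\pi^{-1}(\mathbf x)$. Both selections are made from semialgebraic families of nonempty sets, so they can be made semialgebraically [5, Chapter 6].

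For part 2, let $L$ be the space of symmetric matrices $X$ for which some $\mathbf x$ satisfies $X\bullet S_\eta=\langle\mathbf x,\mathbf s_\eta\rangle$ for all $\eta$. The $\mathbf s_\eta$ span the ambient space, so $\pi(X):=\mathbf x$ is well defined and linear. If $X\succeq0$, then $\pi(X)\in\mathrm{cl}(K)$ by duality. Since $\pi(X_\xi)=\mathbf x_\xi$, the image of $\mathbb S^n_+\cap L$ is all of $\mathrm{cl}(K)$. □

By Vinberg's theorem [20], a homogeneous cone $K$ of rank $r$ is described by a $T$-algebra $\mathbb A=\bigoplus_{i,j=1}^r\mathbb A_{ij}$, and every $T$-algebra describes such a cone. The following properties can be found in [3] and, with the indices in reverse order, in [10, section 2.1].

The blocks multiply as matrix entries do: $\mathbb A_{kj}\mathbb A_{ji}\subset\mathbb A_{ki}$, and $\mathbb A_{kj}\mathbb A_{j'i}=0$ for $j\ne j'$. An involution $*$ reverses products and exchanges $\mathbb A_{ij}$ with $\mathbb A_{ji}$. Each $\mathbb A_{ii}$ is spanned by an element $e_i$, and left and right multiplication by $e_i$ are the projections onto row $i$ and column $i$. There is an inner product for which the blocks are orthogonal, $\|e_i\|=1$, and

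$$
\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle. \tag{2.1}
$$

The lower triangular part $\mathbb T=\bigoplus_{i\le k}\mathbb A_{ki}$ satisfies

$$
t(uw)=(tu)w,\qquad t(uu^*)=(tu)u^*\qquad(t,u,w\in\mathbb T). \tag{2.2}
$$

With $n_{ij}=\dim\mathbb A_{ij}$, we have $d=\sum_{i\le k}n_{ki}$. Finally,

$$
\mathrm{cl}(K)=\{\ell\ell^*:\ell\in\mathbb T\},\qquad \mathrm{cl}(K^*)=\{t^*t:t\in\mathbb T\}.
$$

Two consequences will be used repeatedly. First, for $\ell,t\in\mathbb T$,

$$
\langle\ell\ell^*,t^*t\rangle=\langle t(\ell\ell^*),t\rangle=\langle(t\ell)\ell^*,t\rangle=\|t\ell\|^2. \tag{2.3}
$$

Second, let $i\le j\le k$, $x\in\mathbb A_{ji}$, and $y\in\mathbb A_{kj}$. Then $(yx)x^*=y(xx^*)=\|x\|^2y$, so

$$
\|yx\|=\|y\|\,\|x\|. \tag{2.4}
$$

In particular, $n_{ji}\le n_{ki}$ whenever $n_{kj}>0$.

## 3. Lower bounds for cones of rank three

Let $p,q\ge1$. A bilinear map $\mathbb R^q\times\mathbb R^p\to\mathbb R^m$, written $(y,x)\mapsto yx$, is *normed* if it satisfies (2.4). Every normed map defines a $T$-algebra of rank three [20], with

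$$
\mathbb A_{21}=\mathbb R^p,\qquad\mathbb A_{32}=\mathbb R^q,\qquad\mathbb A_{31}=\mathbb R^m.
$$

The remaining products are determined by (2.1) and the involution. The only instance of (2.2) that does not then hold automatically is $(yx)x^*=\|x\|^2y$, which follows by polarizing (2.4) in $y$. The resulting *cone of the normed map* has dimension $p+q+m+3$.

### 3.1. Lifts near a complementary pair

We first show that any semidefinite lift of this cone expresses the normed map as a product of small matrices.

**Proposition 2.** *Let $K$ be the cone of a normed map $\mathbb R^q\times\mathbb R^p\to\mathbb R^m$. Suppose that $\mathrm{cl}(K)$ has a semidefinite lift of reduced order $n$. Then there are positive integers $a,b,c$ with $a+b+c=n$, and linear maps $f:\mathbb R^p\to\mathbb R^{b\times a}$ and $g:\mathbb R^q\to\mathbb R^{c\times b}$, such that*

$$
\big(g(y)f(x)\big)\bullet\big(g(y')f(x')\big)=\langle yx,y'x'\rangle\qquad\text{for all }x,x',y,y'. \tag{3.1}
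$$

*Proof.* For $x\in\mathbb A_{21}$, $y\in\mathbb A_{32}$, and $z,w\in\mathbb A_{31}$, put $\ell=e_1+x+z$ and $t=e_3+y+w$. Then $t\ell=z+yx+w$. With $X$ and $S$ as in Lemma 1, define

$$
F(x,z)=X(\ell\ell^*)^{1/2},\qquad G(y,w)=S(t^*t)^{1/2}.
$$

These maps are semialgebraic, and their values are symmetric and block-diagonal. By (2.3),

$$
\|G(y,w)F(x,z)\|=\|z+yx+w\|. \tag{3.2}
$$

*Choice of a base point.* A semialgebraic map on a Euclidean space is continuously differentiable on a dense open set [5, Chapter 7]. The maps

$$
(x,y,z)\mapsto(x,z),\qquad(x,y,z)\mapsto(y,-z-yx)
$$

are submersions, so they pull dense open sets back to dense open sets. Hence there is a point with $z_0+y_0x_0+w_0=0$ such that $F$ is differentiable at $(x_0,z_0)$ and $G$ is differentiable at $(y_0,w_0)$. Replace $F(x,z)$ and $G(y,w)$ with

$$
F(x_0+x,\ z_0+z-y_0x)\quad\text{and}\quad G(y_0+y,\ w_0+w-yx_0).
$$

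This preserves (3.2), and both maps are now differentiable at the origin. Write their first-order expansions as

$$
F_0+F_1(x)+F_2(z)\quad\text{and}\quad G_0+G_1(y)+G_2(w),
$$

where $F_1,F_2,G_1,G_2$ are linear.

*Relations among the derivatives.* By (3.2), the products $G(0,0)F(x,0)$, $G(y,0)F(0,0)$, and $G(0,-z)F(0,z)$ vanish identically. Evaluating and differentiating them at the origin gives

$$
G_0F_0=0,\qquad G_0F_1(x)=0,\qquad G_1(y)F_0=0, \tag{3.3}
$$

and

$$
M(z):=G_0F_2(z)=G_2(z)F_0. \tag{3.4}
$$

Also $\|G_0F(0,\varepsilon z)\|=|\varepsilon|\,\|z\|$. Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ shows that $M$ is a linear isometry.

Next, (3.2) gives $G(\varepsilon y,0)\,F(\delta x,-\varepsilon\delta\,yx)=0$ for all $\varepsilon,\delta$. Differentiation in $\delta$ at $0$ yields

$$
G(\varepsilon y,0)\big(F_1(x)-\varepsilon F_2(yx)\big)=0.
$$

Differentiation in $\varepsilon$ at $0$ then yields

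$$
G_1(y)F_1(x)=M(yx). \tag{3.5}
$$

*Compression.* By (3.3), the ranges of $F_0$ and $G_0$ are orthogonal. Let the columns of $P$ and $R$ be orthonormal bases of these two ranges, respectively. Let the columns of $Q$ complete them to an orthonormal basis of the whole space. Choose all three bases block by block.

Equations (3.3) give $R^TF_1(x)=0$ and $G_1(y)P=0$. Equation (3.4) gives $M(z)=RR^TM(z)PP^T$, so $z\mapsto R^TM(z)P$ is still an isometry. Set

$$
f(x)=Q^TF_1(x)P,\qquad g(y)=R^TG_1(y)Q.
$$

Inserting $I=PP^T+QQ^T+RR^T$ between the two factors in (3.5), we obtain $g(y)f(x)=R^TM(yx)P$. This proves (3.1).

The matrices $f(x)$ and $g(y)$ are block-diagonal, with blocks of sizes $b_\beta\times a_\beta$ and $c_\beta\times b_\beta$, where $a_\beta+b_\beta+c_\beta=n_\beta$. If $n_\beta\le2$, then one of these three numbers is zero, and block $\beta$ contributes nothing to the product. After deleting all such blocks, we have $a+b+c=n$. Each of $a,b,c$ is positive, because the right side of (3.1) is not identically zero. □

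### 3.2. Cones without small lifts

Fix $2\le p\le q$, and put

$$
N=\binom p2\binom q2,\qquad \nu=\sqrt{p(p-1)(q-1)},
$$

so that $N=q\nu^2/4$. Let $\omega\in\mathbb R^N$ have entries $\omega_{ii',jj'}$, indexed by $1\le i<i'\le p$ and $1\le j<j'\le q$, each of absolute value at most $1/(pq)$. Extend $\omega$ to all indices so that it is antisymmetric in $(i,i')$ and in $(j,j')$. Define a symmetric matrix $\Gamma$ of order $pq$ by

$$
\Gamma_{(i,j),(i',j')}=\delta_{ii'}\delta_{jj'}+\omega_{ii',jj'}.
$$

It is positive definite by diagonal dominance. By antisymmetry, $(x\otimes y)^T\Gamma(x\otimes y)=\|x\|^2\|y\|^2$. Hence

$$
yx:=\Gamma^{1/2}(x\otimes y)
$$

is a normed map. We denote its cone by $K(\omega)$. This cone has rank three and dimension $d=pq+p+q+3$. When $p=q\to\infty$, we have $\nu=(p-1)\sqrt p=(1-o(1))d^{3/4}$.

Two classical facts enter the next proof.

- The $2^N$ products of subsets of the square roots of $N$ distinct primes are linearly independent over $\mathbb Q$ (Besicovitch [2]).
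- If $1\le D\le N$, then $N$ real polynomials of degree at most $k$ in $D$ variables attain at most $(4ekN/D)^D$ sign patterns in $\{+,-\}^N$ (Warren [21]).

Our use of the first fact follows the dimension argument of Shoup and Smolensky [19].

**Theorem 3.** *Let $n(\omega)$ be the least reduced order of a semidefinite lift of $\mathrm{cl}(K(\omega))$.*

1. *If the $N$ entries of $\omega$ are algebraically independent over $\mathbb Q$, as they are for almost every $\omega$, then $n(\omega)\ge\nu$.*
2. *If they are nonzero rational multiples of the square roots of $N$ distinct primes, then $n(\omega)>\nu/4$.*
3. *If they are drawn independently and uniformly from $\{\pm1/(pq)\}$, then $n(\omega)>\nu/4$ with probability at least $1-\nu^32^{-2N/5}$.*

*Proof.* Apply Proposition 2 with $n=n(\omega)$. Let $f_i$ and $g_j$ be the images of the standard basis vectors under $f$ and $g$. By (3.1),

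$$
\omega_{ii',jj'}=(g_jf_i)\bullet(g_{j'}f_{i'})\qquad(i<i',\ j<j'). \tag{3.6}
$$

The right sides are integer polynomials of degree four in the entries of the $f_i$ and $g_j$. For fixed $p$ and $q$, these polynomials depend only on $(a,b,c)$. The number of variables is

$$
D=b(pa+qc)\le qb(a+c)\le qn^2/4=N(n/\nu)^2. \tag{3.7}
$$

In case 1, a field generated over $\mathbb Q$ by $D$ real numbers contains $N$ algebraically independent elements. Thus $D\ge N$, and $n\ge\nu$.

For the other cases, note that $n\le\nu/4$ implies $D\le N/16$. In case 2, the $2^N$ products of subsets of the entries of $\omega$ are linearly independent over $\mathbb Q$. By (3.6), they lie in the rational span of the monomials of degree at most $4N$ in $D$ real numbers. If $D\le N/16$, then

$$
2^N\le\binom{D+4N}{D}\le\big(e(1+4N/D)\big)^D\le(65e)^{N/16}<2^N,
$$

since the third expression increases with $D$. This is a contradiction.

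In case 3, there are at most $\nu^3$ triples of positive integers with $a+b+c\le\nu/4$. For each triple, the polynomials in (3.6) attain at most

$$
(16eN/D)^D\le(256e)^{N/16}<2^{3N/5}
$$

sign patterns. Dividing the total by $2^N$ gives the stated probability. □

The theorem extends to lifts over arbitrary symmetric cones.

**Corollary 4.** *If $\mathrm{cl}(K(\omega))$ lifts over a closed symmetric cone $C$ of rank $\vartheta$, then $\vartheta\ge n(\omega)/9$. In particular, if $p=q\to\infty$ and the entries of $\omega$ are algebraically independent, then $\vartheta\ge(\frac19-o(1))d^{3/4}$.*

*Proof.* We use the classification of irreducible symmetric cones. A factor of $C$ of rank at most two is a half-line or a second-order cone, so it lifts over a product of copies of $\mathbb S^1_+$ and $\mathbb S^2_+$. A real, complex, or quaternionic matrix factor of rank $k$ is a section of $\mathbb S^k_+$, $\mathbb S^{2k}_+$, or $\mathbb S^{4k}_+$, respectively. The exceptional factor has rank three and dimension $27$, so it has a lift of order $27$ by [3]. Composing these lifts with the given one yields a semidefinite lift of reduced order at most $9\vartheta$. □

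Güler and Tunçel [13] proved that the least parameter of a logarithmically homogeneous, self-concordant barrier for a homogeneous cone equals its rank. For the cones in the second assertion of Corollary 4, every lift over a symmetric cone therefore raises this parameter from $3$ to $\Omega(d^{3/4})$. This concerns the parameter in the standard iteration estimates. It is not a lower bound on the number of iterations that an algorithm performs.

### 3.3. Normed maps into small spaces

Proposition 2 also gives a bound that needs no genericity. We shall use it in section 4.3.

**Proposition 5.** *The cone $K$ of any normed map $\mathbb R^q\times\mathbb R^p\to\mathbb R^m$ satisfies $\mathrm{xc}(K)\ge pq/m$.*

*Proof.* Apply Proposition 2 to a lift of least order. Let $H$ be the $qc\times pa$ matrix with blocks $g_jf_i$. It has rank at most $b$, and $\|H\|^2=pq$.

By (3.1), the matrices $g_jf_i$ span a space of dimension at most $m$. Let $\theta_{uv}$ be the norm of the orthogonal projection of the $(u,v)$ matrix unit onto this space. Then $\sum_{u,v}\theta_{uv}^2\le m$.

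Take unit vectors $\xi\in\mathbb R^{pa}$ and $\eta\in\mathbb R^{qc}$. Group their entries by position within the blocks, obtaining $\xi_1,\dots,\xi_a\in\mathbb R^p$ and $\eta_1,\dots,\eta_c\in\mathbb R^q$. By (3.1) and the Cauchy–Schwarz inequality,

$$
\eta^TH\xi=\sum_{u,v}\big(g(\eta_u)f(\xi_v)\big)_{uv}\le\sum_{u,v}\theta_{uv}\|\eta_u\|\,\|\xi_v\|\le\sqrt m.
$$

Hence $b\ge\|H\|^2/\|H\|_2^2\ge pq/m$. □

## 4. Small lifts of homogeneous cones

In this section, $K$ is an arbitrary homogeneous cone, and $h=h(K)$ is defined from its $T$-algebra as in the introduction. Note that $h\ge1$, because $n_{ii}=1$.

### 4.1. Lifts from matrix products

Fix $i\le k$ and a linear map $\mu:\mathbb A_{ki}\to\mathbb R^{c\times a}$. For $i\le j\le k$, let $b_j(\mu)$ be the least $b\ge0$ for which there are linear maps $f_j:\mathbb A_{ji}\to\mathbb R^{b\times a}$ and $g_j:\mathbb A_{kj}\to\mathbb R^{c\times b}$ with

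$$
\mu(yx)=g_j(y)f_j(x)\qquad(y\in\mathbb A_{kj},\ x\in\mathbb A_{ji}).
$$

Expanding $x$ in a basis of $\mathbb A_{ji}$ gives such a factorization with $f_j(x)=x\otimes I_a$. We may expand $y$ instead. Thus

$$
b_j(\mu)\le\min\{n_{ji}a,\ n_{kj}c\}. \tag{4.1}
$$

Call a finite family of such maps, possibly of different sizes, *isometric* if $\sum_\mu\|\mu(z)\|^2=\|z\|^2$ on $\mathbb A_{ki}$. Its *cost* is $\sum_\mu\sum_{j=i}^kb_j(\mu)$.

**Lemma 6.** *Given an isometric family for each pair $i\le k$, the sum of their costs is an upper bound on $\mathrm{xc}(K)$.*

*Proof.* The elements $\ell\ell^*$, with $\ell$ in a single column of $\mathbb T$, generate $\mathrm{cl}(K)$. The elements $t^*t$, with $t$ in a single row, generate $\mathrm{cl}(K^*)$. Let $\ell=\sum_jx_j$ lie in column $i$ and $t=\sum_jy_j$ in row $k$, where $x_j\in\mathbb A_{ji}$ and $y_j\in\mathbb A_{kj}$.

If $i>k$, then $t\ell=0$. Otherwise, each $\mu$ in the family for $(i,k)$ satisfies

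$$
\mu(t\ell)=\sum_{j=i}^kg_j(y_j)f_j(x_j)=G_\mu(t)F_\mu(\ell).
$$

Here $F_\mu(\ell)$ stacks the $f_j(x_j)$ vertically, and $G_\mu(t)$ places the $g_j(y_j)$ side by side.

Form block-diagonal matrices with one block, of order $\sum_jb_j(\mu)$, for each map $\mu$ of each family. The matrix assigned to $(i,\ell)$ has $F_\mu(\ell)F_\mu(\ell)^T$ in the blocks whose pair has first index $i$, and is zero elsewhere. The matrix assigned to $(k,t)$ has $G_\mu(t)^TG_\mu(t)$ in the blocks whose pair has second index $k$, and is zero elsewhere. Both matrices are positive semidefinite, and their inner product is $\|t\ell\|^2$. Now apply (2.3) and Lemma 1. □

In rank three, (4.1) already matches Theorem 3 within a factor of $2+o(1)$.

**Proposition 7.** *The cone $K$ of a normed map $\mathbb R^q\times\mathbb R^p\to\mathbb R^m$ satisfies*

$$
\mathrm{xc}(K)\le2\sqrt{(p+1)m}+p+2\sqrt p+2\sqrt q+9.
$$

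*Consequently, if $q\ge p\to\infty$ and the entries of $\omega$ are algebraically independent, then*

$$
(1-o(1))\,p\sqrt q\le\mathrm{xc}(K(\omega))\le(2+o(1))\,p\sqrt q.
$$

*Proof.* Embed $\mathbb A_{31}$ isometrically in $\mathbb R^{c\times a}$, where $a=\lceil\sqrt{m/(p+1)}\,\rceil$ and $c=\lceil m/a\rceil$. By (4.1), the cost is at most

$$
a+pa+c\le2\sqrt{(p+1)m}+p+2.
$$

Embedding $\mathbb A_{21}$ and $\mathbb A_{32}$ in square matrices costs at most $2\lceil\sqrt p\,\rceil+2\lceil\sqrt q\,\rceil$. Each diagonal block costs $1$. Lemma 6 gives the first assertion. The second follows from it and Theorem 3. □

### 4.2. Cones of arbitrary rank

In higher rank, different intermediate indices $j$ can favor different shapes $c\times a$ in (4.1). We therefore split $\mathbb A_{ki}$ into three parts and use a different shape for each.

Fix $i<k$ with $m:=n_{ki}>h$. Partition $\{i,\dots,k\}$ into

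$$
U=\{j:n_{ji}>h\},\qquad V=\{j:n_{ji}\le h\}.
$$

Then $k\in U$ and $i\in V$. By the definition of $h$,

$$
n_{ku}\le h\quad(u\in U),\qquad n_{vi}\le h\quad(v\in V). \tag{4.2}
$$

If $u\in U$, $v\in V$, and $u<v$, then $n_{vu}=0$, since otherwise (2.4) would give $n_{vi}\ge n_{ui}>h$. Hence

$$
\mathbb B:=\bigoplus_{u\in U,\ v\in V}\mathbb A_{uv}
$$

is contained in $\mathbb T$. It contains $\mathbb A_{ki}$.

We introduce two algebras of operators on $\mathbb B$.

- $\mathcal L$ is generated by the maps $z\mapsto yz$ and $z\mapsto y^*z$, where $y\in\mathbb A_{u'u}$ and $u\le u'$ lie in $U$.
- $\mathcal R$ is generated by the maps $z\mapsto zx$ and $z\mapsto zx^*$, where $x\in\mathbb A_{vv'}$ and $v'\le v$ lie in $V$.

By (2.1), both are closed under adjoints. The first contains the projections onto the rows of $\mathbb B$, and the second contains those onto its columns. In particular, both contain the identity.

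**Lemma 8.** *The algebras $\mathcal L$ and $\mathcal R$ commute.*

*Proof.* Let $x$ and $y$ be as above, and let $z\in\mathbb B$. The first identity in (2.2) gives $y(zx)=(yz)x$. Polarizing the second gives

$$
y(zx^*+xz^*)=(yz)x^*+(yx)z^*.
$$

Since $U$ and $V$ are disjoint, $yx=0$ and $y(xz^*)=0$. Thus $y(zx^*)=(yz)x^*$. The two remaining relations between generators follow by taking adjoints. □

Call a subspace of $\mathbb B$ *invariant* if both algebras preserve it. The orthogonal projection $\Pi$ onto an invariant subspace commutes with both algebras, so it preserves every block $\mathbb A_{uv}$. Moreover, for $y\in\mathbb A_{kj}$ and $x\in\mathbb A_{ji}$,

$$
\Pi(yx)=y\,\Pi(x)\quad\text{if }j\in U,\qquad \Pi(yx)=\Pi(y)\,x\quad\text{if }j\in V. \tag{4.3}
$$

**Lemma 9.** *Let $\tau\ge1$. Every invariant subspace $\mathbb B'$ is an orthogonal sum $\mathbb B^+\oplus\mathbb B^-$ of invariant subspaces with the following properties.*

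1. *There is a linear matrix-valued map $\mu$ on $\mathbb A_{ki}$ with $\|\mu(z)\|=\|\Pi^+z\|$ and $b_j(\mu)\le2\sqrt{hm}+m/\tau$ for all $j$. Here $\Pi^+$ is the orthogonal projection onto $\mathbb B^+$.*
2. *Column $v$ of $\mathbb B^-$ is zero whenever $v\in V$ and $n_{vi}\ge4\tau$.*

*There is also a decomposition with property 1 in which row $u$ of $\mathbb B^-$ is zero whenever $u\in U$ and $n_{ku}\ge4\tau$.*

*Proof.* We use the facts about modules recorded in Lemma 13 of Appendix A. Let $E_\lambda$ range over representatives of the isomorphism classes of simple $\mathcal L$-submodules of $\mathbb B'$. Column $i$ of $\mathbb B'$ is an $\mathcal L$-submodule; let $\rho_\lambda\ge0$ be the multiplicity of $E_\lambda$ in it.

Let $\mathbb B^+$ be the sum of the isotypic components of $\mathbb B'$ with $\rho_\lambda\ge\tau$, and let $\mathbb B^-$ be the sum of the others. These subspaces are orthogonal, and they are invariant by Lemma 8.

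*Property 2.* Suppose that column $v$ of $\mathbb B^-$ is nonzero. It then contains a simple submodule $E'\cong E_\lambda$ with $\rho_\lambda<\tau$. Each $x\in\mathbb A_{vi}$ gives an $\mathcal L$-linear map $z\mapsto zx$ from $E'$ to column $i$ of $\mathbb B'$. By (2.4), this map is nonzero when $x\ne0$. The space of all $\mathcal L$-linear maps between these two modules has dimension at most $4\rho_\lambda$. Thus $n_{vi}\le4\rho_\lambda<4\tau$.

*Property 1.* Put $a=\lceil\sqrt{m/h}\,\rceil\le2\sqrt{m/h}$. Let $E$ be the orthogonal direct sum of $\lceil\rho_\lambda/a\rceil$ copies of $E_\lambda$, taken over all $\lambda$ with $\rho_\lambda\ge\tau$. Comparing multiplicities gives an isometric $\mathcal L$-linear embedding $\varphi$ of column $i$ of $\mathbb B^+$ into $E^a$.

Choose an orthonormal basis of each $e_uE$, and regard the elements of $(e_uE)^a$ as matrices with $a$ columns. Define

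$$
\mu(z)=\varphi(\Pi^+z)\in(e_kE)^a\qquad(z\in\mathbb A_{ki}).
$$

Then $\|\mu(z)\|=\|\Pi^+z\|$.

We have $\sum_\lambda\rho_\lambda\dim(e_kE_\lambda)=\dim(\mathbb B'\cap\mathbb A_{ki})\le m$. Also $\lceil\rho_\lambda/a\rceil\le\rho_\lambda(1/a+1/\tau)$ whenever $\rho_\lambda\ge\tau$. Therefore

$$
\dim(e_kE)\le m/a+m/\tau\le\sqrt{hm}+m/\tau. \tag{4.4}
$$

For $v\in V$, (4.1) and (4.2) give $b_v(\mu)\le ha\le2\sqrt{hm}$. For $u\in U$, (4.3) gives

$$
\mu(yx)=y\,\varphi(\Pi^+x)\qquad(y\in\mathbb A_{ku},\ x\in\mathbb A_{ui}),
$$

where $y$ acts on each column as a linear map from $e_uE$ to $e_kE$. Hence $b_u(\mu)\le\dim(e_uE)$. If $\mathbb A_{ku}=0$, then $b_u(\mu)=0$. Otherwise, a nonzero $y\in\mathbb A_{ku}$ acts injectively on $e_uE$, by (2.4) and because $E$ is a direct sum of submodules of $\mathbb B$. Then $\dim(e_uE)\le\dim(e_kE)$, and (4.4) proves property 1.

*The second decomposition.* Exchange left with right and rows with columns. That is, use the isotypic components of $\mathcal R$ and their multiplicities in row $k$, and arrange the $\lceil\sqrt{m/h}\,\rceil$ copies of $E$ as the rows of a matrix. Now (4.1) and (4.2) bound $b_u(\mu)$ for $u\in U$. For $v\in V$ with $\mathbb A_{vi}\ne0$, (4.3) and (2.4) give $b_v(\mu)\le\dim(Ee_v)\le\dim(Ee_i)$, and the count in (4.4) applies to $Ee_i$. The assertion about the rows of $\mathbb B^-$ follows as property 2 did, using left multiplication by $\mathbb A_{ku}$. □

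We can now prove the general upper bound.

**Theorem 10.** *Every homogeneous cone $K$ of rank $r$ and dimension $d$ satisfies*

$$
\mathrm{xc}(K)\le10\,r^{3/2}d^{3/4}+4\,r^2\sqrt{h(K)\,d}.
$$

*Proof.* Fix $i\le k$, and put $m=n_{ki}$. We claim that $\mathbb A_{ki}$ has an isometric family of cost at most

$$
r\big(10m^{3/4}+4\sqrt{hm}\big). \tag{4.5}
$$

Suppose first that $m\le h$. Identify $\mathbb A_{ki}$ isometrically with $\mathbb R^{m\times1}$. If $n_{kj}=0$, then $b_j=0$. Otherwise $b_j\le n_{ji}\le m\le\sqrt{hm}$. The claim follows in this case.

Suppose now that $m>h$, and take $\tau=m^{1/4}$. Apply the first decomposition in Lemma 9 to $\mathbb B$, and apply the second to the resulting $\mathbb B^-$. This gives an orthogonal sum $\mathbb B=\mathbb B_1\oplus\mathbb B_2\oplus\mathbb B_3$ of invariant subspaces. The first two summands come with maps $\mu_1$ and $\mu_2$ satisfying

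$$
b_j(\mu_1),\ b_j(\mu_2)\le2\sqrt{hm}+m^{3/4}.
$$

In $\mathbb B_3$, column $v$ vanishes whenever $n_{vi}\ge4\tau$, and row $u$ vanishes whenever $n_{ku}\ge4\tau$.

Let $\mu_3$ be the projection onto $\mathbb B_3$, followed by any isometric embedding of $\mathbb A_{ki}$ in square matrices of order $\lceil\sqrt m\,\rceil\le2\sqrt m$. By (4.3), $b_j(\mu_3)=0$ if $j\in V$ and $n_{ji}\ge4\tau$, and also if $j\in U$ and $n_{kj}\ge4\tau$. In every other case, (4.1) gives

$$
b_j(\mu_3)\le4\tau\cdot2\sqrt m=8m^{3/4}.
$$

The family $\{\mu_1,\mu_2,\mu_3\}$ is isometric, and its cost is at most (4.5). This proves the claim.

There are at most $r^2$ pairs $i\le k$, and $\sum_{i\le k}n_{ki}=d$. Hölder's inequality gives

$$
\sum_{i\le k}n_{ki}^{3/4}\le r^{1/2}d^{3/4},\qquad\sum_{i\le k}n_{ki}^{1/2}\le r\sqrt d.
$$

Summing (4.5) over all pairs and applying Lemma 6 completes the proof. □

### 4.3. The worst case at fixed rank

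Taking the product of a cone of rank three with $r-3$ half-lines raises its rank to $r$. This leaves $h$ unchanged. It cannot decrease $\mathrm{xc}$, since the original cone is a projection of the product. Our lower bounds therefore apply at every rank $r\ge3$.

**Corollary 11.** *Fix $r\ge3$. As $d\to\infty$, the maximum of $\mathrm{xc}(K)$ over homogeneous cones of rank $r$ and dimension at most $d$ with $h(K)\le\sqrt d$ is $\Theta(d^{3/4})$.*

*Proof.* The upper bound follows from Theorem 10. For the lower bound, let $p=q$ be the largest integer with $p^2+2p+r\le d$, and let $\omega$ have algebraically independent entries. The product of $K(\omega)$ with $r-3$ half-lines has dimension at most $d$ and $h=p\le\sqrt d$. Now apply Theorem 3. □

The condition $h\le\sqrt d$ does not always hold. It can fail only if the $T$-algebra contains a normed map $\mathbb R^h\times\mathbb R^h\to\mathbb R^m$ with $m<h^2$. This leads to Hurwitz's problem (see [18]).

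Let $\sigma(p)$ be the least $m$ for which a normed map $\mathbb R^p\times\mathbb R^p\to\mathbb R^m$ exists. Then $p\le\sigma(p)\le p^2$. Let $s_r(d)$ be the maximum of $\mathrm{xc}(K)$ over all homogeneous cones of rank $r$ and dimension at most $d$. Put

$$
\alpha=\liminf_{p\to\infty}\frac{\log\sigma(p)}{\log p}\in[1,2],\qquad
\gamma_r=\limsup_{d\to\infty}\frac{\log s_r(d)}{\log d}.
$$

**Corollary 12.** *For every $r\ge3$,*

$$
\max\Big\{\frac34,\ \frac2\alpha-1\Big\}\le\gamma_r\le\frac12+\frac1{2\alpha}.
$$

*In particular, $\gamma_r<1$ if and only if $\alpha>1$.*

*Proof.* Restricting a product in (2.4) to subspaces of dimension $h$ shows that $\sigma(h)\le d$. Hence $h\le d^{1/\alpha+o(1)}$. Since $\alpha\le2$, Theorem 10 gives the upper bound.

Corollary 11 gives $\gamma_r\ge3/4$. Finally, choose a sequence of values of $p$ along which $\sigma(p)=p^{\alpha+o(1)}$. The cones of the corresponding normed maps, each multiplied by $r-3$ half-lines, have dimension $p^{\alpha+o(1)}$. By Proposition 5, their lifts have order at least $p^{2-\alpha-o(1)}$. Thus $\gamma_r\ge2/\alpha-1$. □

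## 5. Conclusion

Several questions remain.

1. We have determined the worst-case exponent only among cones with $h\le\sqrt d$. Is $\gamma_r=3/4$ without this restriction? By Corollary 12, an affirmative answer would imply $\alpha\ge8/7$.

2. Proposition 7 leaves a factor of two for generic $K(\omega)$. The correct constant remains to be found, as does the correct dependence on $r$ in Theorem 10.

3. The explicit examples in Theorem 3 use square roots of primes, and the examples with small rational $\omega$ are random. It would be interesting to construct, deterministically and in polynomial time, rational $\omega$ for which $\mathrm{xc}(K(\omega))=\Omega(d^{3/4})$.

4. The representation of order $d$ carries a weighted barrier that restricts to the optimal barrier of $K$ [4]. We have not shown that the smaller lifts in section 4 carry weighted central paths that project onto the central paths of that barrier. If they do, weighted path-following methods for HCP could work with smaller matrices.

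## Appendix A. Modules over self-adjoint algebras

The following facts are standard. An *isotypic component* is the sum of all simple submodules in one isomorphism class.

**Lemma 13.** *Let $\mathcal L$ be an algebra of operators on a real Euclidean space. Suppose that it contains the identity and is closed under adjoints.*

1. *Every submodule is an orthogonal sum of simple submodules. Isomorphic simple submodules are isometrically isomorphic.*
2. *The isotypic components are mutually orthogonal, and every operator commuting with $\mathcal L$ preserves them.*
3. *If a simple module $E$ has multiplicity $\rho$ in a submodule $W$, then the space of $\mathcal L$-linear maps $E\to W$ has dimension at most $4\rho$.*

*Proof.* The orthogonal complement of a submodule is a submodule, which gives the decomposition in part 1. If $\varphi$ is an isomorphism of simple submodules, then the eigenspaces of $\varphi^T\varphi$ are submodules. Thus $\varphi^T\varphi$ is scalar, and a multiple of $\varphi$ is an isometry.

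An $\mathcal L$-linear map between nonisomorphic simple modules is zero. Applying this to orthogonal projections and to operators commuting with $\mathcal L$ gives part 2.

By Schur's lemma, the endomorphisms of $E$ form a real associative division algebra. By Frobenius's theorem, its dimension is $1$, $2$, or $4$. The space in part 3 is a direct sum of $\rho$ copies of it. □
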